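# Private Regression Without a Hidden State: A Tight $d^{3/2}$ Barrier for Noisy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for linear regression and mean estimation that are built from clipped noisy sums have one of two defects. Gradient methods pay polynomially for the condition number, and preconditioning methods need $d^{3/2}$ samples. Estimators that keep a non-private covariance matrix hidden need only $\widetilde O(d)$ samples. We prove that this gap is inherent. We state our result for the **decoupled training** architecture of Chen, Luo, Wang and Liu, in which noise-free auxiliary models work on data shards and noise enters only when their messages are added. We show that every such protocol whose privacy is accounted by composition, with total budget $\rho$, needs $\Omega(d^{3/2}/\sqrt\rho)$ samples for either task. This holds for Gaussian data of polynomial condition number, for any number of rounds and any shard size, and for arbitrary stateful auxiliary models. The bound is tight up to logarithmic factors.

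## 1 Introduction

Linear regression and mean estimation are basic tasks of private data analysis. Without privacy, $O(d)$ samples solve both in dimension $d$, however badly the data are scaled. Under differential privacy (DP), the most widely used algorithms lose this property. They access the data by clipping per-user vectors, adding them, and releasing the sum with Gaussian noise. They come in two kinds.

**Noisy Gradient Methods.** Private gradient descent achieves sample complexity nearly linear in $d$ on well-conditioned data (Varshney et al., 2022; Liu et al., 2023). Its guarantees degrade polynomially with the condition number $\kappa$ of the covariance.

**Private Preconditioning.** One can instead learn the covariance from a sequence of noisy sums and then whiten the data (Kamath et al., 2019; Biswas et al., 2020). The dependence on $\kappa$ becomes logarithmic, but the sample size rises to $d^{3/2}$.

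Neither cost is forced by privacy itself. Brown et al. (2021) and Liu et al. (2022) gave estimators with $\widetilde O(d)$ samples and no dependence on $\kappa$. Polynomial-time estimators followed (Brown et al., 2023, 2024; Duchi et al., 2023). All of them shape their randomness using information about the covariance that is never released. Whether a cleverer sequence of noisy sums can do as well has remained open. Candidates include adaptive optimizers, partial preconditioners, local training and error feedback.

We settle this question in a model abstracted from Differentially Private Decoupled Training (DP-DT; Chen et al., 2024), which splits a private learner into two parts:

1. **Auxiliary Models.** Each one holds a shard of the data and computes without privacy noise. It may keep a state, such as a multiplier or a local preconditioner.
2. **Aggregator.** It adds the bounded messages of the auxiliary models, injects noise, and sends the result back to them.

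This gives one model that contains both kinds of algorithms above. An auxiliary model depends only on its own shard and on the global trajectory, so anyone who holds the trajectory can *replay* it on any shard. Replaying a few real shards predicts every aggregate, which limits what the trajectory can reveal. Replaying counterfactual shards gives a family of functions that controls the influence of each sample.

Chen et al. argue that the Hidden State Assumption (HSA), under which only the final model is observed, permits better utility than composition does. Our theorem confirms this for two standard tasks, by a polynomial factor. We use their architecture but none of their theorems.

Our contributions are the following. **(1) Tight Lower Bound:** Decoupled protocols need $\Omega(d^{3/2}/\sqrt\rho)$ samples for regression and for mean estimation (Theorem 10). To our knowledge, no earlier lower bound for this class exceeded the bound for general private algorithms, which is linear in $d$. **(2) Separation from Hidden-State Algorithms:** For constant privacy parameters, the gap to algorithms with a hidden state is $\widetilde\Theta(\sqrt d)$. No choice of shard size or local computation closes it. **(3) A Large-Deviation Bound for Random Subspaces:** A fixed family of bounded functions can sense a small shift of a random subspace in only a few directions, with a failure probability that is exponentially small in $d$ times the number of directions (Lemma 4).

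## 2 Related Work

**Private Regression and Mean Estimation.** Privately estimating a Gaussian covariance in spectral norm requires about $d^{3/2}$ samples (Kamath et al., 2022; Narayanan, 2023). This rules out cheaply releasing a full preconditioner. It does not apply to an algorithm that outputs only a vector, and the estimators cited above show that no such bound holds for general private algorithms. Our proof therefore has to use the structure of noisy sums. Its last step is a fingerprinting argument in score form (Bun et al., 2014; Cai et al., 2023).

**Hidden-State Accounting.** Feldman et al. (2018), Altschuler and Talwar (2022), and Ye and Shokri (2022) show that hiding the iterates improves the privacy guarantee of a given noisy gradient method. Chen et al. (2024) combine this viewpoint with an iterated form of sample-and-aggregate (Nissim et al., 2007). These works compare two analyses of one algorithm. We compare hidden-state algorithms with the best decoupled protocol that composition can certify.

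**Restricted Models of Privacy.** Separations from the central model are known for pan-private and one-round shuffle protocols (Amin et al., 2020; Cheu and Ullman, 2021). Those protocols use each sample once, whereas ours may reuse it in every round. Menart and Nikolov (2025) study the running time of optimizers that receive private gradient summaries. Predicting many queries from a small subsample, as in Lemma 2, is a familiar device (Blum et al., 2008). Lemma 4 is a Euclidean relative of inequalities for functions on linear maps over finite fields (Ellis et al., 2023), where fixed rows and columns are also the obstructions. Our proof does not rely on those inequalities.

## 3 Methodology

### 3.1 Preliminary

**Privacy Definitions.** A mechanism is $(\alpha,\varepsilon)$-Rényi DP if its output laws on any two neighboring datasets have Rényi divergence of order $\alpha$ at most $\varepsilon$ (Mironov, 2017). A guarantee of $(\alpha,2\alpha\rho)$ for all $\alpha>1$ implies $(\epsilon,\delta)$-DP with $\epsilon=O(\rho+\sqrt{\rho\log(1/\delta)})$.

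**Estimation Tasks.** In *mean estimation* the samples are $x\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$. An output $\widehat\mu$ succeeds if
$$(\widehat\mu-\mu)^\top\Sigma^{-1}(\widehat\mu-\mu)\le 1/2 .$$
In *linear regression* the samples are $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ and $y$ is $\langle\beta,x\rangle$ plus independent Gaussian noise. An output $\widehat\beta$ succeeds if its risk $\mathbb E(y-\langle\widehat\beta,x\rangle)^2$ is at most $3/2$ times the risk of $\beta$. In both tasks $\Sigma$ is unknown.

**Notation and Threat Model.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants, and $d$ is always sufficiently large. Privacy is accounted by composition, so every noisy aggregate is treated as visible to the adversary.

### 3.2 Decoupled Protocols

---
**Algorithm 1: Decoupled Protocol**

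**Input:** $n=Ks$ samples, split into shards $X_1,\dots,X_K$ of size $s$, and independent local coins $R_1,\dots,R_K$.

For $t=1,\dots,T$:

1. Auxiliary model $k$ computes a message $m_{t,k}=m_{t,k}(X_k,R_k,Y_1,\dots,Y_{t-1})\in\mathbb R^{N_t}$.
2. The aggregator broadcasts $Y_t=\sum_k m_{t,k}+\xi_t$, with fresh $\xi_t\sim\mathcal N(0,I)$.

**Output:** Any function of the transcript $Y=(Y_1,\dots,Y_T)$.

---

**Definition 1 (Budget).** The protocol has *budget* $\rho$ if $\sum_t|m_{t,k}|^2\le\rho$ for every $k$, every shard content, all coins and every transcript. Its *total dimension* is $N=\sum_tN_t$.

Replacing one shard changes the sums by vectors of total squared norm at most $4\rho$. Adaptive composition then makes the transcript $(\alpha,2\alpha\rho)$-Rényi DP (Feldman and Zrnic, 2021).

The message functions are arbitrary measurable maps, so the model covers the following.

- Adaptive clipping thresholds, adaptive noise levels and public noise covariances are linear rescalings of the messages.
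- Local optimizers and multipliers, as in DP-DT, are functions of the shard and the past transcript.
- Mini-batches on a public schedule correspond to zero messages in the remaining rounds.
- Tree aggregation uses one round for each tree node.
- PATE with Gaussian voting (Papernot et al., 2018) uses large shards that send votes.

Public randomness is also allowed. We bound the average success probability over a fixed prior, so we may condition on it.

### 3.3 The Hard Instance

Set
$$D=\lfloor d/4\rfloor,\qquad p=d-D\ge 3D,\qquad \sigma=D^{-200}.$$
Draw $W\in\mathbb R^{D\times p}$ with independent $\mathcal N(0,1)$ entries, and independently draw $\tau\sim\mathcal N(0,I_D/D)$. For $b\in\mathbb R^D$, let $P_{W,b}$ be the law of
$$x=(u,v),\qquad v=Wu+\sigma(b+z),\qquad u\sim\mathcal N(0,I_p),\quad z\sim\mathcal N(0,I_D).$$
Each sample consists of a scalar $y$ and a point $x\sim P_{W,\tau y}$. We take $y=1$ for mean estimation and $y\sim\mathcal N(0,1)$ for regression.

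The data lie near the graph of $W$, and $\tau$ displaces them by about the thickness $\sigma$. Both tasks require finding a direction correlated with $\tau$. We show that a protocol can sense $\tau$ only in as many directions as it has learned rows of $W$.

Throughout Sections 4 and 5 we assume
$$d^{-2}\le\rho\le1,\qquad N\le\exp(d^{1/4}),\qquad n\le10^{-5}\,d^{3/2}/\sqrt\rho .\tag{1}$$
In particular $n\le D^{5/2}$. Until Theorem 10 we also assume $s\le D/200$, and we put
$$q=\lfloor D/(2s)\rfloor,\qquad r=\lfloor D/(200s)\rfloor .$$

## 4 Information Analysis

### 4.1 Proof Roadmap

**Section 4.2** shows that, once $D/2$ samples are revealed, the transcript carries only $O(n^2\rho/(sD))$ nats about $W$ (Lemma 2).

**Section 4.3** shows that functions chosen independently of $W$ correlate with the residual $z$ in few directions, except with a tiny probability (Lemma 4).

**Section 4.4** compares the two bounds. The information in the transcript cannot pay for that tiny probability, so the conclusion also holds for the messages that the protocol actually chooses (Theorem 7).

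### 4.2 Replaying the Auxiliary Models

Choose shard indices $k_1,\dots,k_q$ uniformly and independently. Let the side information $Z$ consist of these indices, the vector $\tau$, the coins of the chosen shards, and $(u,y,z,Wu)$ for each of their samples. Given $Z$, the matrix $W$ is known on a subspace of dimension at most $D/2$ and is standard Gaussian on its orthogonal complement.

Under the *replay law* $\mathbb P_0$, the pair $(Z,W)$ has its true distribution, but the transcript is generated from $Z$ alone:
$$Y_t=\frac Kq\sum_{l=1}^q m_{t,k_l}+\xi_t .$$

**Lemma 2 (Replay Bound).** *The true law $\mathbb P$ of $(Z,W,Y)$ satisfies $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le K^2\rho/(2q)$.*

Appendix B.1 contains the proof. Group privacy alone gives a bound of order $K^2\rho$. The extra factor $1/q$ comes from decoupling.

### 4.3 Rank of the Residual Correlations

For a function $f:\mathbb R^d\to\mathbb R$, define its *residual correlation*
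$$g_{W,b}(f)=\mathbb E_{P_{W,b}}[f(x)\,z]\in\mathbb R^D .$$
This is the gradient of $\mathbb E_{P_{W,b}}f$ with respect to $b$. By Cauchy–Schwarz,
$$|g_{W,b}(f)|\le\|f\|_{L^2(P_{W,b})}.\tag{2}$$
Let $\mathcal B=\{x:|x|\le D^2\}$. Its volume satisfies $D\cdot\mathrm{vol}(\mathcal B)\le D^{9D}$.

**Definition 3 (Admissible Functions).** A *feature map* is a measurable map $\Phi$ from $\mathbb R^d$ to a Euclidean space that vanishes outside $\mathcal B$ and satisfies $|\Phi|^2\le D$. A function $f$ is *$\Phi$-admissible* if $|f|\le2$ everywhere and
$$\|f-\langle h,\Phi\rangle\|_{L^2(\mathbb R^d)}\le\sigma^{2D}\quad\text{for some }h\text{ with }|h|\le e^{D}.$$

**Lemma 4 (Large Deviations of the Rank).** *Fix a feature map $\Phi$. Write $W=(W_0,W_1,W_2)$, where $W_0$ is fixed and $W_1,W_2$ are independent standard Gaussian $D\times D$ matrices. With probability at least $1-\sigma^{rD/100}$, there is a subspace $V\subset\mathbb R^D$ of dimension less than $r$ such that*
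$$\operatorname{dist}\big(g_{W,b}(f),V\big)\le\sigma^{1/5}$$
*for all $\Phi$-admissible $f$ and all $|b|\le\sqrt D$.*

Appendix B.2 contains the proof. The exponent has the expected form: guessing $r$ rows of $W$ to precision $\sigma$ succeeds with probability $\sigma^{\Theta(rD)}$, and it exposes $r$ coordinates of $z$.

### 4.4 The Exposed Subspace

A *context* $o$ specifies everything in a shard except one point $x$. It consists of a shard index $k$, a position $j\le s$, the coins, the value of $y$ at position $j$, and the other $s-1$ samples. Let $Q_{W,\tau}$ be the law of a context when $(k,j)$ is uniform and the rest is drawn as in Section 3.3.

Fix a transcript $Y$. Replaying auxiliary model $k$ against $Y$ on the shard $(o,x)$ gives a concatenated message $m_o(x)\in\mathbb R^N$ of norm at most $1$. With $J=\lceil D^{0.7}\rceil$, define
$$\Phi_o(x)=\frac{\mathbf 1_{\mathcal B}(x)}{\sqrt{2J+1}}\Big(1,\;m_o(x),\;m_o(x)^{\otimes2},\dots,\;m_o(x)^{\otimes 2J}\Big),\qquad|\Phi_o|\le1 .$$
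Let $\mathcal G(o,W)$ be the set of all $g_{W,b}(f)$ with $f$ being $\Phi_o$-admissible and $|b|\le\sqrt D$.

**Definition 5 (Tame Pairs).** A context $o$ *escapes* a subspace $V$ if some vector of $\mathcal G(o,W)$ is at distance more than $D^{-3}$ from $V$. The pair $(Y,W)$ is *tame* if some subspace $V$ with a rational basis satisfies
$$\dim V<2r,\qquad Q_{W,0}(o\text{ escapes }V)\le\theta:=\sigma^{D/400}.$$
The first such subspace in a fixed enumeration is the *exposed subspace* $V(Y,W)$.

The exposed subspace is a function of $(Y,W)$ only, which is essential in Section 5. Events such as "$o$ escapes $V$" are projections of Borel sets, so they are universally measurable.

**Lemma 6 (Fixed Transcripts Are Tame).** *Fix $Y$. Let $W$ be fixed on a subspace of dimension at most $D/2$ and standard Gaussian on its orthogonal complement. Then $(Y,W)$ is tame except with probability $D^{-rD}$.*

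**Theorem 7 (The Real Transcript Is Tame).** *Under the true law,*
$$\mathbb P\big((Y,W)\text{ is not tame}\big)\le\frac{800\,n^2\rho}{D^3\ln D}+\frac1D=o(1).$$

The proofs are in Appendices B.3 and B.4.

## 5 Sample Complexity Analysis

### 5.1 Preliminary

We now measure what $(Y,W)$ reveals about $\tau$. Let $y_i$ and $z_i$ be the variables of sample $i$. The following identity reduces the question to the influence of individual samples.

**Lemma 8 (Score Identity).** *For every bounded matrix-valued function $M=M(Y,W)$,*
$$D\cdot\mathbb E[\tau^\top M\tau]=\mathbb E[\operatorname{tr}M]+\sum_{i=1}^n\mathbb E\big[y_i\langle M\tau,z_i\rangle\big].$$

Appendix C.1 contains the proof.

### 5.2 Per-Sample Accounting

Privacy alone bounds each term of the sum by $O(\sqrt\rho)$ when $\|M\|\le1$. This yields the usual lower bound of order $D/\sqrt\rho$. Outside the exposed subspace the terms are far smaller.

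Let $\Pi$ be the orthogonal projection onto $V(Y,W)^\perp$ when $(Y,W)$ is tame and $\|W\|\le D$. Otherwise let $\Pi=0$.

**Lemma 9 (Influence Outside the Exposed Subspace).** *If $M=M(Y,W)$ satisfies $\|M\|\le1$ and $\Pi M=M$, then for every $i$,*
$$\big|\mathbb E[y_i\langle M\tau,z_i\rangle]\big|\le D^{-2.9}.$$

Appendix C.2 contains the proof. It handles the reuse of a sample across rounds by approximating the likelihood ratio of the whole transcript with admissible functions.

### 5.3 The Lower Bound and Its Tightness

**Theorem 10 (The $d^{3/2}$ Barrier).** *Let $d$ be sufficiently large and let $d^{-2}\le\rho\le1$. Consider a decoupled protocol with budget $\rho$, any number of rounds, any shard size, and total dimension at most $\exp(d^{1/4})$. Suppose that*
$$n\le10^{-5}\,\frac{d^{3/2}}{\sqrt\rho}.$$
*Then, for mean estimation and for linear regression, there is an instance with $d^{-402}I\preceq\Sigma\preceq d^2I$ on which the protocol fails with probability at least $3/4$.*

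*Proof Sketch.* For small shards, Lemmas 8 and 9 with $M=\Pi$ show that almost all of $\tau$ lies outside the exposed subspace. A rank-one choice of $M$ shows that no estimator correlates with this part. Shards larger than $D/200$ are so few that the transcript carries only a small multiple of $D$ nats. In both cases the output is nearly orthogonal to $\tau$, which forces failure. Appendix C.3 gives the full proof.

The bound is tight up to logarithmic factors. The preconditioner of Kamath et al. (2019) applies a sequence of Gaussian mechanisms to sums of truncated outer products, so it is a decoupled protocol. It reduces the condition number to a constant with $\widetilde O(d^{3/2}\sqrt{\log\kappa}/\sqrt\rho)$ samples. One more noisy sum, of the whitened first or second moments, solves either task. Table 1 summarizes the resulting picture.

**Table 1.** Sample complexity of both tasks for $\kappa\le d^{404}$, constant $\epsilon$, and $\delta=1/\mathrm{poly}(d)$.

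| Class of algorithms | Upper bound | Lower bound |
|---|---|---|
| Non-private | $O(d)$ | $\Omega(d)$ |
| Private, with a hidden state | $\widetilde O(d)$ (Brown et al., 2023, 2024) | $\Omega(d)$ |
| Decoupled, accounted by composition | $\widetilde O(d^{3/2})$ (Kamath et al., 2019) | $\Omega(d^{3/2})$ **(Theorem 10)** |

## 6 Discussion and Future Work

Theorem 10 places no limit on what the auxiliary models compute. Each may know the geometry of its own shard exactly. The obstacle is that this knowledge reaches the other shards only through aggregates that the accountant treats as public.

The theorem concerns protocols whose privacy is certified by the budget of Definition 1. It does not cover privacy gained from secret subsampling or shuffling, noise generated by the shards themselves, or non-Gaussian aggregators. Extending it to Poisson-subsampled gradient descent is a natural next step. We have not optimized the exponent of the condition number, and the exact trade-off for moderate $\kappa$ remains open.

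## 7 Conclusion

Regression and mean estimation from noisy sums under composition have sample complexity $\widetilde\Theta(d^{3/2}/\sqrt\rho)$ once the condition number is a large polynomial. The proof replays auxiliary models from the public trajectory. For these tasks, a hidden state saves a factor of $\sqrt d$ in data, up to logarithms.

## Appendix A. Notation Table

| Symbol | Meaning | Defined in |
|---|---|---|
| $K,\ s,\ n$ | Number of shards, shard size, sample size | Section 3.2 |
| $Y,\ \rho,\ N$ | Transcript, budget, total dimension | Section 3.2 |
| $D,\ p,\ \sigma$ | $\lfloor d/4\rfloor$, $d-D$, $D^{-200}$ | Section 3.3 |
| $W,\ \tau,\ P_{W,b}$ | Random matrix, target, law of a point | Section 3.3 |
| $q,\ r$ | $\lfloor D/(2s)\rfloor$, $\lfloor D/(200s)\rfloor$ | Section 3.3 |
| $g_{W,b}(f),\ \mathcal B$ | Residual correlation, ball of radius $D^2$ | Section 4.3 |
| $o,\ m_o,\ \Phi_o$ | Context, replayed message, its feature map | Section 4.4 |
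| $J,\ \theta$ | $\lceil D^{0.7}\rceil$, $\sigma^{D/400}$ | Section 4.4 |
| $\Pi$ | Projection away from the exposed subspace | Section 5.2 |

In the proofs, $\chi:\mathbb R\to[0,1]$ is a fixed smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

## Appendix B. Information Analysis

### B.1 Proof of Lemma 2

Condition on $W$, $\tau$, all samples, all coins and the indices $k_1,\dots,k_q$. Under both laws, $Y_t$ given the past is Gaussian with identity covariance. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac12\,\mathbb E_{\mathbb P}\sum_t\Big|\sum_km_{t,k}-\frac Kq\sum_{l=1}^qm_{t,k_l}\Big|^2 .$$
Under $\mathbb P$ the indices are independent of the data, the coins and the transcript. Averaging over the indices first, the $t$-th term is the variance of a sample mean, so it is at most $\frac Kq\sum_k|m_{t,k}|^2$. Summing over $t$ and using the budget gives $K^2\rho/(2q)$. ∎

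### B.2 Proof of Lemma 4

Split $u=(u_0,u_1,u_2)$ according to the blocks of $W$. Write the Fourier variable dual to $(u,v)$ as $(\zeta,\omega)$, with $\zeta=(\zeta_0,\zeta_1,\zeta_2)$. Set
$$\eta=\sigma^{1/4},\qquad L=\sigma^{-3/4}.$$
Let $\nu$ be the measure with density $(2\pi)^{-d}D^{-9D}|\widehat\Phi|^2$. By Plancherel's theorem its total mass is at most $1$.

**Step 1: Choosing $V$ from $W_1$.** For a subspace $V\subset\mathbb R^D$, put
$$E(V)=\int e^{-\eta^2|\zeta_1+W_1^\top\omega|^2}\,\mathbf 1[\operatorname{dist}(\omega,V)>L]\;d\nu .$$
Suppose that $E(V)\ge\sigma^{D/4}$ for every $V$ of dimension less than $r$. Integrating in the order $j=r,\dots,1$ then gives
$$\mathcal I:=\int\prod_{j=1}^re^{-\eta^2|\zeta_1^{j}+W_1^\top\omega^{j}|^2}\,\mathbf 1\big[\operatorname{dist}(\omega^j,\operatorname{span}(\omega^1,\dots,\omega^{j-1}))>L\big]\;d\nu^{\otimes r}\ \ge\ \sigma^{rD/4}.$$

Now fix frequencies for which all the indicators equal $1$. Given $W_1^\top\omega^1,\dots,W_1^\top\omega^{j-1}$, the vector $W_1^\top\omega^j$ is Gaussian with covariance $\ell^2I_D$ for some $\ell>L$. Whatever its mean, the $j$-th factor has conditional expectation at most
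$$(1+2\eta^2\ell^2)^{-D/2}\le(\eta L)^{-D}=\sigma^{D/2}.$$
Hence $\mathbb E\,\mathcal I\le\sigma^{rD/2}$. By Markov's inequality, except with probability $\sigma^{rD/4}$ there is a subspace with
$$\dim V<r,\qquad E(V)<\sigma^{D/4}.\tag{3}$$
The function $E$ is continuous on each Grassmannian, so $V$ can be chosen measurably in $W_1$ from a countable family. Fix such $W_1$ and $V$, and an orthonormal basis $\mathcal C$ of $V^\perp$.

**Step 2: Splitting the correlation.** For $c\in\mathcal C$, define three convolution operators.

- The operator $S_cf(u,v)=\sqrt2\,\mathbb E_z\big[f(u,v+\sigma z/\sqrt2)\langle c,z\rangle\big]$. Its kernel has total variation less than $2$. It equals $\sigma\,\partial_c\,\mathbb E_zf(u,v+\sigma z/\sqrt2)$, where $\partial_c$ is the derivative along $(0,c)$.
- The operator $Af(x)=\mathbb E_af(u_0,u_1+\eta a,u_2,v+\eta W_1a)$, with $a\sim\mathcal N(0,I_D)$. Its Fourier multiplier is $e^{-\eta^2|\zeta_1+W_1^\top\omega|^2/2}$.
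- The operator $\Lambda_c$ with multiplier $\chi(\langle\omega,c\rangle/L)$. It is a one-dimensional convolution along $(0,c)$ with a rescaled Schwartz kernel. Thus $\|\Lambda_cf\|_\infty\le C\|f\|_\infty$ and $\|\partial_c\Lambda_cf\|_\infty\le CL\|f\|_\infty$.

Let $P'_b$ be the law of $(u,\,Wu+\sigma b+\sigma z/\sqrt2)$. Write the residual under $P_{W,b}$ as $(z'+z'')/\sqrt2$, with $z',z''$ independent standard Gaussians. Their symmetry gives $\langle c,g_{W,b}(f)\rangle=\mathbb E_{P'_b}S_cf$. Decompose
$$S_cf=(I-A)S_cf+A\Lambda_cS_cf+H_cf,\qquad H_c:=A(I-\Lambda_c)S_c .$$

The shift in $A$ is parallel to the graph of $W$. Its only effect on $P'_b$ is to replace $u_1$ by $u_1+\eta a$, which changes the law by at most $\eta\sqrt D/2$ in total variation. Since $|S_cf|\le4$, the first term has expectation at most $4\eta\sqrt D$ in absolute value. The operators commute, so the second term is bounded pointwise by $\sigma\|\partial_c\Lambda_cf\|_\infty\le C\sigma L$. Therefore
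$$|\langle c,g_{W,b}(f)\rangle|\le C\sqrt D\,\sigma^{1/4}+\mathbb E_{P'_b}|H_cf| .\tag{4}$$

**Step 3: The last term is small outside a set of small volume.** Since $c\perp V$, we have $|\langle\omega,c\rangle|\le\operatorname{dist}(\omega,V)$. So the squared modulus of the multiplier of $H_c$ is at most $4$ times the integrand of $E(V)$. By (3),
$$\|H_c\Phi\|_{L^2}^2\le4D^{9D}\sigma^{D/4}.$$
Let $\Omega$ be the set of points $x$ with $|H_c\Phi(x)|>\sigma e^{-D}$ for some $c\in\mathcal C$. Using $\sigma^{D/20}=D^{-10D}$,
$$\mathrm{vol}(\Omega)\le4D\cdot D^{9D}\,\sigma^{D/4-2}\,e^{2D}\le\sigma^{D/5}.$$
The set $\Omega$ does not depend on $W_2$.

Let $f=\langle h,\Phi\rangle+f_0$ be admissible, so that $\|f_0\|_{L^2}\le\sigma^{2D}$. On $\Omega$ we have $|H_cf|\le C$. Outside $\Omega$ we have $|H_cf|\le\sigma+|H_cf_0|$. The density of $P'_b$ is at most $\sigma^{-D}$, so
$$\mathbb E_{P'_b}|H_cf_0|\le\sigma^{-D/2}\cdot2\sigma^{2D}\le\sigma .$$
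Hence
$$\mathbb E_{P'_b}|H_cf|\le2\sigma+C\,P'_b(\Omega).\tag{5}$$

**Step 4: The graph of $W$ avoids $\Omega$.** Draw $W_2$, and then draw $\lceil D/2\rceil$ independent points from $P'_0$. Consider one of these points, and condition on $(u,z,W_2u_2)$ for all earlier points. Let $\ell$ be the norm of the component of its $u_2$ that is orthogonal to the earlier vectors $u_2$.

This component is standard Gaussian in dimension at least $D/2$. Hence $\ell\le\sigma^{2/15}$ with probability at most $\sigma^{D/15}$. Given $u$, the vector $v$ is Gaussian with covariance at least $\ell^2I_D$. So on the region $\ell>\sigma^{2/15}$, the conditional density of the point is at most $\sigma^{-2D/15}$. The point therefore lies in $\Omega$ with conditional probability at most
$$\sigma^{D/15}+\sigma^{-2D/15}\sigma^{D/5}=2\sigma^{D/15}.$$
It follows that $\mathbb E_{W_2}\big[P'_0(\Omega)^{\lceil D/2\rceil}\big]\le(2\sigma^{D/15})^{\lceil D/2\rceil}$. By Markov's inequality, $P'_0(\Omega)\le\sigma^{D/30}$ except with probability $(2\sigma^{D/30})^{D/2}\le\sigma^{D^2/70}$.

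The density $dP'_b/dP'_0$ has second moment $e^{2|b|^2}$ under $P'_0$. By Cauchy–Schwarz, $P'_b(\Omega)\le e^D\sigma^{D/60}\le\sigma$ for all $|b|\le\sqrt D$.

Combining this with (4) and (5), and summing the squares over $c\in\mathcal C$, gives
$$\operatorname{dist}(g_{W,b}(f),V)\le CD\sigma^{1/4}\le\sigma^{1/5}.$$
Since $r\le D$, the total failure probability is at most $\sigma^{rD/4}+\sigma^{D^2/70}\le\sigma^{rD/100}$. ∎

### B.3 Proof of Lemma 6

Given $W$, draw contexts $o_1,\dots,o_{2r}$ independently from $Q_{W,0}$. Put $\Phi=(\Phi_{o_1},\dots,\Phi_{o_{2r}})$. This is a feature map because $2r\le D$, and every $\Phi_{o_j}$-admissible function is $\Phi$-admissible. Let $\mathcal F$ be the event that the conclusion of Lemma 4 fails for $(\Phi,W)$.

**Upper bound on $\mathcal F$.** The $u$-parts of the samples in the contexts are independent of $W$. Together with the subspace on which $W$ is fixed, they span at most $D/2+2rs\le D\le p-2D$ dimensions. Choose a subspace $U$ of dimension $p-2D$ that contains this span. Condition on the indices, the coins and the variables $(u,y,z)$ of the contexts, and on the restriction of $W$ to $U$.

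Now $\Phi$ is fixed, and $W$ is standard Gaussian on $U^\perp$. After a rotation of the $u$-coordinates, Lemma 4 applies. Thus $\Pr(\mathcal F)\le\sigma^{rD/100}$.

**Lower bound on $\mathcal F$.** Fix $W$ such that $(Y,W)$ is not tame. We construct rational vectors $g_1,\dots,g_{2r}$ one at a time. Let $V_j=\operatorname{span}(g_1,\dots,g_{j-1})$, which has a rational basis and dimension less than $2r$. With conditional probability more than $\theta$, the context $o_j$ escapes $V_j$. In that case, let $g_j$ be the first rational vector that is within $\sigma^{1/5}$ of a point of $\mathcal G(o_j,W)$ and satisfies $\operatorname{dist}(g_j,V_j)>D^{-3}$.

All $2r$ steps succeed with probability at least $\theta^{2r}$. When they do, the singular values of the matrix $(g_1,\dots,g_{2r})$ have product greater than $D^{-6r}$.

Suppose that $\mathcal F$ does not occur as well. Each $g_j$ has norm at most $3$, by (2), and lies within $2\sigma^{1/5}$ of a common subspace of dimension less than $r$. So the $r$ largest singular values are at most $3\sqrt{2r}$, and the others are at most $2\sigma^{1/5}\sqrt{2r}$. Their product is at most $(12rD^{-40})^r<D^{-6r}$, a contradiction.

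We conclude that $\theta^{2r}\Pr(\text{not tame})\le\sigma^{rD/100}$. Therefore $\Pr(\text{not tame})\le\sigma^{rD/200}=D^{-rD}$. ∎

### B.4 Proof of Theorem 7

Let $\mathcal N_0$ be the event that $(Y,W)$ is not tame. Under $\mathbb P_0$, the transcript is independent of $W$ given $Z$. Lemma 6 therefore gives $\mathbb P_0(\mathcal N_0)\le D^{-rD}$. Data processing, applied to the indicator of $\mathcal N_0$, gives
$$\mathbb P(\mathcal N_0)\cdot rD\ln D\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\ln2 .$$
We have $q\ge D/(4s)$ and $r\ge D/(400s)$. By Lemma 2 the divergence is at most $2n^2\rho/(sD)$. Dividing by $rD\ln D$ gives the stated bound, which is $o(1)$ by (1). ∎

## Appendix C. Sample Complexity Analysis

### C.1 Proof of Lemma 8

Condition on $W$, the samples $(x_i,y_i)$, the coins and the aggregation noise. This fixes $M$ and the vectors $w_i=(v_i-Wu_i)/\sigma=\tau y_i+z_i$.

The conditional law of $\tau$ is Gaussian, with covariance $I/\Gamma$ and mean $\bar\tau=\sum_iy_iw_i/\Gamma$, where $\Gamma=D+\sum_iy_i^2$. Moreover,
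$$\Gamma(\tau-\bar\tau)=D\tau-\sum_iy_iz_i .$$
The conditional expectation of $\langle M\tau,\Gamma(\tau-\bar\tau)\rangle$ is $\operatorname{tr}M$. Taking expectations proves the identity. ∎

### C.2 Proof of Lemma 9

The event $|\tau|>2$ contributes $e^{-\Omega(D)}$, and $M=0$ when $\|W\|>D$. So fix $W$ and $\tau$ with $\|W\|\le D$ and $|\tau|\le2$. Let sample $i$ be at position $j$ of shard $k$. Write $o$ for its context, $y=y_i$, and $b=\tau y$.

**Step 1: Silencing the shard.** Consider the execution in which shard $k$ sends zero in every round. Let $\xi\in\mathbb R^N$ be its concatenated noise, and let $\mathbb E'$ denote expectation in this execution. Given $(W,\tau)$, the pair $(Y,\xi)$ is now independent of the content of shard $k$.

Given all data and coins, the density of the real transcript with respect to the silent one is $e^{a(x)}$, where
$$a(x)=\langle m_o(x),\xi\rangle-\tfrac12|m_o(x)|^2 .$$
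Consequently,
$$\mathbb E[y_i\langle M\tau,z_i\rangle]=\mathbb E'\big[y\,\langle M\tau,\;\Pi\,g_{W,b}(e^{a})\rangle\big].\tag{6}$$

For fixed $(o,x)$, each round's message is determined before that round's noise is drawn, and the squared norms sum to at most $1$. Hence $\mathbb E'e^{\lambda\langle m_o(x),\xi\rangle}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, for fixed $(o,x)$ and $a_0\ge1$,
$$\mathbb E'e^{4a(x)}\le e^8,\qquad\mathbb P'(|a(x)|>a_0)\le2e^{-a_0^2/8}.\tag{7}$$

**Step 2: From the exponential to sines and cosines.** Let $a_0=20\sqrt{\ln D}$ and $\psi(a)=e^a\chi(a/a_0)$. By (7) and Cauchy–Schwarz, $\mathbb E'(e^{a(x)}-\psi(a(x)))^2\le D^{-20}$ for every $(o,x)$. By (2), replacing $e^a$ with $\psi(a)$ changes (6) by at most $2D^{-10}$.

We have $\|\psi\|_\infty\le D^{o(1)}$, and every derivative of $\psi$ of fixed order has $L^1$ norm at most $D^{o(1)}$. Hence $|\widehat\psi(\lambda)|\le D^{o(1)}(1+|\lambda|)^{-200}$. By Fourier inversion, up to a uniform error $D^{-10}$, the function $\psi(a)$ is an integral of $\cos\lambda a$ and $\sin\lambda a$ over $|\lambda|\le D^{0.1}$. The weights in this integral have total absolute mass at most $D^{o(1)}$.

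**Step 3: These functions are nearly admissible.** Let $\mathcal E$ be the event that all of the following hold:

1. $|\xi|\le D^{10}\sqrt N$.
2. The set $\{x\in\mathcal B:|a(x)|>D^{0.55}\}$ has volume at most $\exp(-D^{1.05})$.
3. The values of $y^2$ in shard $k$ sum to at most $D/4$.

By Markov's inequality, the first condition fails with probability at most $D^{-20}$. By (7), the expected volume in the second is at most $2D^{9D}\exp(-D^{1.1}/8)$. The third fails with probability $e^{-\Omega(D)}$, because $s\le D/200$. Thus $\mathbb P'(\mathcal E^c)\le2D^{-20}$. On $\mathcal E$ we also have $|b|\le\sqrt D$.

Work on $\mathcal E$. Let $\phi(a)$ be $\cos\lambda a$ or $\sin\lambda a$ with $|\lambda|\le D^{0.1}$, and let $\pi$ be its Taylor polynomial of degree $J$. For $|a|\le D^{0.55}$,
$$|\phi(a)-\pi(a)|\le(eD^{0.65}/J)^J\le e^{-J}.$$
Define
$$f(x)=\pi(a(x))\;\mathbf 1\big[x\in\mathcal B,\ |a(x)|\le D^{0.55}\big].$$
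Then $|f|\le2$.

We have $a=\langle\xi,m_o\rangle-\langle I/2,m_o^{\otimes2}\rangle$, and Euclidean norms multiply under tensor products. Therefore $\mathbf 1_{\mathcal B}\,\pi(a)=\langle h,\Phi_o\rangle$ for some $h$ with
$$|h|\le\sqrt{2J+1}\,(J+1)\big(D^{0.1}(|\xi|+\sqrt N)\big)^J\le\exp(CD^{0.95})\le e^D .$$
This is the only place where the bound on $N$ is used. By the second condition of $\mathcal E$,
$$\|f-\langle h,\Phi_o\rangle\|_{L^2(\mathbb R^d)}\le e^D\exp(-D^{1.05}/2)\le\sigma^{2D}.$$
So $f$ is $\Phi_o$-admissible.

The law $P_{W,b}$ has density at most $\sigma^{-D}$. It gives mass at most $e^{-D}$ to the complement of $\mathcal B$, since $|u|\le D/2$ and $|z|\le D$ imply $x\in\mathcal B$. Hence $\|\phi(a)-f\|_{L^2(P_{W,b})}\le D^{-10}$.

Suppose also that $(Y,W)$ is tame and that $o$ does not escape $V(Y,W)$. Then $|\Pi g_{W,b}(f)|\le D^{-3}$. Together with (2) and Step 2, this gives
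$$|\Pi\,g_{W,b}(\psi(a))|\le D^{-3+o(1)}.\tag{8}$$

**Step 4: The remaining events.** If $(Y,W)$ is not tame, then $\Pi=0$. Otherwise, fix $Y$. In the silent execution, $o$ is independent of $Y$, and its law is $Q_{W,\tau}$ conditioned on $(k,j)$.

Under $Q_{W,0}$ conditioned on $(k,j)$, the probability of escaping $V(Y,W)$ is at most $n\theta$. Given values of $y$ that satisfy the third condition of $\mathcal E$, the likelihood ratio between the two laws has second moment at most $\exp(|\tau|^2D/4)\le e^D$. By Cauchy–Schwarz, the probability that this condition holds and $o$ escapes is at most
$$(e^Dn\theta)^{1/2}\le e^{-D},$$
where we used $\theta=D^{-D/2}$.

So (8) holds outside an event of probability at most $3D^{-20}$. On that event we use $|g_{W,b}(\psi(a))|\le\|\psi\|_\infty\le D^{o(1)}$. Since $\mathbb Ey^2=1$ and $|M\tau|\le2$, Cauchy–Schwarz bounds its contribution by $D^{-10+o(1)}$. In total, (6) is at most $D^{-3+o(1)}\le D^{-2.9}$ in absolute value. ∎

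### C.3 Proof of Theorem 10

We first show that every unit vector $e=e(Y,W)\in\mathbb R^D$ satisfies
$$\mathbb E\langle e,\tau\rangle^2\le0.03 .\tag{9}$$

**Case 1: $s\le D/200$.** By Theorem 7 and the standard bound on the norm of a Gaussian matrix, with probability $1-o(1)$ the pair $(Y,W)$ is tame and $\|W\|\le D$. On this event $\operatorname{tr}\Pi\ge D-2r\ge0.99D$. Also $nD^{-2.9}=o(1)$.

Lemmas 8 and 9 with $M=\Pi$ give $\mathbb E|\Pi\tau|^2\ge0.99-o(1)$. Since $\mathbb E|\tau|^2=1$, it follows that
$$\mathbb E|\tau-\Pi\tau|^2\le0.01+o(1).$$
The same lemmas with $M=(\Pi e)(\Pi e)^\top$ give $\mathbb E\langle e,\Pi\tau\rangle^2\le2/D$. Hence $\mathbb E\langle e,\tau\rangle^2\le0.02+o(1)$, which proves (9).

**Case 2: $s>D/200$.** Here $K<200n/D$. Compare the true law with the law under which $Y$ is pure noise. As in Appendix B.1, the divergence is at most
$$\tfrac12\,\mathbb E\sum_t\Big|\sum_km_{t,k}\Big|^2\le\frac{K^2\rho}2\le\frac D{1000},$$
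where the last step uses (1) and $d\le5D$.

Under the pure-noise law, $\sqrt D\langle e,\tau\rangle$ is standard Gaussian, so $\exp(D\langle e,\tau\rangle^2/4)$ has mean $\sqrt2$. The Donsker–Varadhan inequality gives
$$\frac D4\,\mathbb E\langle e,\tau\rangle^2\le\frac D{1000}+\ln\sqrt2,$$
which proves (9).

By (9), Markov's inequality and Gaussian concentration, with probability at least $3/4$ we have
$$\langle e,\tau\rangle^2\le\tfrac14,\qquad0.99\le|\tau|^2\le1.01,\qquad\|W\|\le D.\tag{10}$$
For each task we now choose $e$ so that (10) implies failure. If the vector defining $e$ is zero, we take any fixed unit vector.

**Mean estimation.** The mean is $(0,\sigma\tau)$. For an output $(\widehat u,\widehat v)$, put $\widehat\tau=(\widehat v-W\widehat u)/\sigma$ and $e=\widehat\tau/|\widehat\tau|$. The squared error in the metric of $\Sigma^{-1}$ is
$$|\widehat u|^2+|\widehat\tau-\tau|^2\ge|\tau|^2-\langle e,\tau\rangle^2\ge0.74>\tfrac12 .$$

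**Linear regression.** Given $(W,\tau)$, the pair $(x,y)$ is a centered Gaussian vector, so it is a valid regression instance. For an output $(\widehat\beta_u,\widehat\beta_v)$, put $c=\sigma\widehat\beta_v$ and $e=c/|c|$. The risk is
$$|\widehat\beta_u+W^\top\widehat\beta_v|^2+(1-\langle c,\tau\rangle)^2+|c|^2\ \ge\ \frac1{1+\langle e,\tau\rangle^2}\ \ge\ 0.8 .$$
The optimal risk is $1/(1+|\tau|^2)\le1/1.99$, and $0.8>1.5/1.99$. So the output fails.

**Conditioning of the instance.** In both tasks $\Sigma=FF^\top$, where
$$F=\begin{pmatrix}I&0\\W&\sigma G\end{pmatrix}$$
and $G$ is $I$ or $(I+\tau\tau^\top)^{1/2}$. Under (10), $\|F\|\le D+2$ and $\|F^{-1}\|\le(D+2)/\sigma$. Hence $d^{-402}I\preceq\Sigma\preceq d^2I$.

With probability at least $3/4$, the random instance therefore satisfies these bounds and the protocol fails on it. So some fixed instance satisfying the bounds has failure probability at least $3/4$. ∎
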